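\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Tr}{tr}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\M}{\bar{\mathcal{M}}}
\newcommand{\eps}{\varepsilon}

\title{Greedy Measurement Selection in Epidemic Spread Networks:\\
A Short Proof by Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the greedy algorithm that Ye, Par\'e and Sundaram use to choose
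measurements of an epidemic under a testing budget. Their main theorem bounds
its performance for an objective that need not be submodular and is evaluated
with additive error. We prove this theorem by examining a single iteration,
one whose gain per unit cost is at most the average. No recursion has to be
solved, and no error has to be carried from one iteration to the next. Under
the same hypotheses, the argument gives a slightly larger approximation factor
and a smaller error term. It also covers their companion theorem for the
log-determinant objective.
\end{abstract}

\section{Introduction}
The infection and recovery rates of a disease spreading through a network are
inferred from tests, and a limited budget forces a choice of where and when to
test. Ye, Par\'e and Sundaram \cite{ye} call this the Parameter Estimation
Measurement Selection (PEMS) problem. They recast it as the maximization of a
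monotone set function under a knapsack constraint, and return the better of a
greedy set and the best single measurement. Their main performance guarantee,
\cite[Theorem~5.7]{ye}, is an approximation factor of
$\frac12\min\{\gamma_2,1\}(1-e^{-\gamma_1})$, up to an explicit term that
accounts for inexact evaluation of the objective. The ratios $\gamma_1$ and
$\gamma_2$ measure how nearly submodular the objective is along the greedy
run. This note gives a shorter proof of that theorem.

\subsection*{Related Work}
For exactly evaluated submodular functions, the algorithm goes back to Wolsey
\cite{wolsey}, Khuller, Moss and Naor \cite{khuller}, and Krause and Guestrin
\cite{krause}. The usual analysis shows that each iteration shrinks the gap to
the optimum by a certain factor, and then multiplies these factors. Compact
versions appear in \cite[Lemma~3.1]{tang} and \cite[Proposition~7]{baliga}.
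The latter preprint also gives a computer-assisted proof that the exact ratio
in that setting is about $0.42944$.

Submodularity ratios are due to Das and Kempe \cite{das}; see also
\cite{bian}. Budgeted selection with other measures of nonsubmodularity is
treated in \cite{tzoumas,kaya}. The proof in \cite{ye} extends the recursion
of \cite{khuller,krause}. It adds an error term at each iteration, unrolls the
recursion, bounds the accumulated error and the product of the factors, and
ends with a case distinction on $\gamma_2$.

The closest earlier work in technique concerns a different algorithm,
Greedy+Max. Yaroslavtsev, Zhou and Avdiukhin \cite{yaroslavtsev} compare the
current greedy gain per unit cost with its average so far. Feldman, Nutov and
Shoham \cite[Theorem~7]{feldman} reprove their result by bounding the gap by
one fixed quantity at every iteration and summing. Both devices are used
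below. A factor of $1/3$ for greedy selection with a monotone submodular
objective is also known; see \cite[supplement, Section~D]{amanatidis}. These
results concern exactly evaluated submodular functions.

\subsection*{Contributions}
We observe that averaging alone proves \cite[Theorem~5.7]{ye} at full
strength, without submodularity and with inexact evaluation. It replaces
$\frac12(1-e^{-\gamma_1})$ by $\gamma_1/(2+\gamma_1)$, which is never smaller,
and it reduces the error term. The same proof yields
\cite[Theorem~5.4]{ye}, whose detailed proof is omitted there. The NP-hardness
results of \cite{ye} and its treatment of exact measurements are separate from
these guarantees and are not revisited.

\subsection*{Notation and Terminology}
For a set function $g$, write $g(y\mid\cS)=g(\cS\cup\{y\})-g(\cS)$. We call
$g$ \emph{normalized} if $g(\emptyset)=0$, \emph{monotone} if
$g(y\mid\cS)\ge0$ for all $y$ and $\cS$, and \emph{submodular} if
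$g(y\mid\cS)\ge g(y\mid\cS')$ whenever $\cS\subseteq\cS'$ and $y\notin\cS'$.
The symbol $\succeq$ denotes the semidefinite order on symmetric matrices.

\section{Preliminaries}
In \cite{ye}, the available batches of virus and antibody tests form a finite
set $\M$. Each batch $y$ contributes an expected Fisher information matrix
$H_y\succeq\mathbf0$ about the two rates, and the prior contributes a matrix
$F_p\succ\mathbf0$. With $H(\Y)=\sum_{y\in\Y}H_y$, the Bayesian
Cram\'er--Rao bound for a selection $\Y\subseteq\M$ is $(F_p+H(\Y))^{-1}$.
The two objectives are the reductions in its trace and log-determinant:
\begin{align*}
f_{Pa}(\Y)&=\Tr(F_p^{-1})-\Tr\big((F_p+H(\Y))^{-1}\big),\\
f_{Pd}(\Y)&=\ln\det(F_p+H(\Y))-\ln\det(F_p).
\end{align*}
The epidemic model enters only through the following standard facts, which are
verified in the Appendix.

\begin{lemma}\label{lem:obj}
Both $f_{Pa}$ and $f_{Pd}$ are normalized and monotone, and $f_{Pd}$ is
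submodular.
\end{lemma}

\section{Measurement Selection Problem with Inexact Evaluation}

\subsection{Problem Formulation}
By Lemma~\ref{lem:obj}, both objectives fit the following setting.

\begin{problem}\label{pro:P}
Let $f:2^{\M}\to\mathbb R_{\ge0}$ be normalized and monotone, let $B$ be a
budget, and let each $y\in\M$ have a cost $c(y)\in(0,B]$. Maximize $f(\Y)$
over $\Y\subseteq\M$ subject to $c(\Y)=\sum_{y\in\Y}c(y)\le B$.
\end{problem}

As in \cite{ye}, elements costing more than $B$ have been discarded. Let
$\Y^\star$ be an optimal solution, and let $c_{\min}$ and $c_{\max}$ be the
least and greatest costs, so that $|\Y^\star|\le B/c_{\min}$. Since the $H_y$
are computed by numerical integration, the algorithm sees only an
approximation $\hat f$ of $f$, with
\begin{equation}\label{eq:oracle}
\hat f(\emptyset)=0,\qquad
|\hat f(\Y)-f(\Y)|\le\eps/2\quad\text{for all }\Y\subseteq\M.
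\end{equation}
We do not require $\hat f$ to be monotone or nonnegative.

\subsection{Analysis of the Greedy Algorithm}
Algorithm~\ref{alg} restates \cite[Algorithm~2]{ye}. Ties are broken
arbitrarily.

\begin{algorithm}[ht]
\caption{Greedy selection}\label{alg}
\begin{algorithmic}[1]
\State Let $\Y_1$ be a singleton that maximizes $\hat f$
\State $\Y_2\gets\emptyset$, $\cC\gets\M$
\While{$\cC\ne\emptyset$}
\State Remove from $\cC$ a candidate $y$ that maximizes
       $\hat f(y\mid\Y_2)/c(y)$
\State Add $y$ to $\Y_2$ if $c(\Y_2)+c(y)\le B$, and reject it otherwise
\EndWhile
\State \Return a set $\Y_g\in\{\Y_1,\Y_2\}$ that maximizes $\hat f$
\end{algorithmic}
\end{algorithm}

\begin{definition}[{\cite[Definition~5.5]{ye}}]\label{def:ratios}
For $0\le j\le|\Y_2|$, let $\Y_2^j$ consist of the first $j$ elements added to
$\Y_2$. The type-1 and type-2 greedy submodularity ratios are the largest
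numbers $\gamma_1$ and $\gamma_2$ such that, for every such $j$,
\begin{align}
\gamma_1\big(f(\cA\cup\Y_2^j)-f(\Y_2^j)\big)
 &\le\sum_{y\in\cA\setminus\Y_2^j}f(y\mid\Y_2^j)
 \quad\text{for all }\cA\subseteq\M,\label{eq:g1}\\
\gamma_2\,f(y\mid\Y_2^j)&\le f(\Y_1)
 \quad\text{for all }y\notin\Y_2^j\text{ with }c(\Y_2^j)+c(y)>B.\label{eq:g2}
\end{align}
\end{definition}

We never use maximality. Thus $\gamma_1$ and $\gamma_2$ below may be any
nonnegative numbers satisfying \eqref{eq:g1} and \eqref{eq:g2}. This includes
lower bounds on the ratios, and the degenerate cases in which no largest
number exists.

\begin{theorem}\label{thm:main}
Consider Problem~\ref{pro:P} with $\hat f$ as in \eqref{eq:oracle}, and put
$\tau=\min\{\gamma_2,1\}$. The output of Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
f(\Y_g)\ge\frac{\tau\gamma_1}{2+\gamma_1}\,f(\Y^\star)
-\Big(\frac{B}{2c_{\min}}+\frac54\Big)\eps .
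\end{equation}
If $f$ is submodular, then \eqref{eq:main} holds with $\gamma_1$ and $\tau$
both replaced by $1$.
\end{theorem}

\begin{proof}
Put $U=f(\Y_g)+\eps$. Measured by $\hat f$, the output is at least as good as
$\Y_2$ and as every singleton. By \eqref{eq:oracle} and the monotonicity of
$f$,
\begin{equation}\label{eq:cap}
f(\cS)\le U\quad\text{whenever $\cS\subseteq\Y_2$ or $|\cS|=1$.}
\end{equation}
If no candidate is rejected, then $\Y^\star\subseteq\Y_2$, and \eqref{eq:cap}
implies \eqref{eq:main}. Otherwise, let $y_1,\dots,y_m$ be the candidates up
to and including the first rejected one, and let $\cS_j=\{y_1,\dots,y_j\}$.
Then $\cS_j=\Y_2^j$ for $0\le j<m$, and $c(\cS_m)>B$.

Set $\rho=(f(\cS_m)+\eps/2)/B\ge0$. Since
\[
\sum_{j=1}^m\hat f(y_j\mid\cS_{j-1})=\hat f(\cS_m)\le\rho B
\le\sum_{j=1}^m\rho\,c(y_j),
\]
some $j\le m$ has $\hat f(y_j\mid\cS_{j-1})\le\rho\,c(y_j)$. Write
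$\cS=\cS_{j-1}$. Every $y\notin\cS$ was still in $\cC$ when $y_j$ was chosen,
so $\hat f(y\mid\cS)\le\rho\,c(y)$ and hence
$f(y\mid\cS)\le\rho\,c(y)+\eps$. Apply \eqref{eq:g1} at $\cS$ with
$\cA=\Y^\star$. As $f(\Y^\star\cup\cS)\ge f(\Y^\star)$ and $f(\cS)\le U$,
\begin{equation}\label{eq:lower}
\gamma_1\big(f(\Y^\star)-U\big)
\le\sum_{y\in\Y^\star\setminus\cS}f(y\mid\cS)
\le\rho B+|\Y^\star|\eps
\le f(\cS_m)+\Big(\frac{B}{c_{\min}}+\frac12\Big)\eps .
\end{equation}
Because $y_m$ was rejected, \eqref{eq:g2} applies to it, and with
\eqref{eq:cap} it gives
\begin{equation}\label{eq:upper}
\tau f(\cS_m)=\tau f(\cS_{m-1})+\tau f(y_m\mid\cS_{m-1})
\le f(\cS_{m-1})+f(\Y_1)\le 2U .
\end{equation}
Multiply \eqref{eq:lower} by $\tau\in[0,1]$ and insert \eqref{eq:upper}:
\[
\tau\gamma_1f(\Y^\star)\le(2+\gamma_1)\,U
+\Big(\frac{B}{c_{\min}}+\frac12\Big)\eps .
\]
Dividing by $2+\gamma_1\ge2$ and substituting $U=f(\Y_g)+\eps$ proves
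\eqref{eq:main}.

If $f$ is submodular, adding the elements of $\cA$ one at a time shows that
\eqref{eq:g1} holds with $\gamma_1=1$. Also
$f(\cS_m)\le f(\cS_{m-1})+f(\{y_m\})\le2U$ by \eqref{eq:cap}, which replaces
\eqref{eq:upper} with $\tau=1$.
\end{proof}

The guarantees of \cite{ye} now follow by comparing constants.

\begin{corollary}[{\cite[Theorems~5.7 and~5.4]{ye}}]\label{cor:ye}
For $f=f_{Pa}$ and $f=f_{Pd}$, respectively, Algorithm~\ref{alg} satisfies
\begin{align*}
f_{Pa}(\Y_g)&\ge\frac{\min\{\gamma_2,1\}}{2}\,(1-e^{-\gamma_1})\,
 f_{Pa}(\Y^\star)-\Big(\frac{B+c_{\max}}{c_{\min}}+1\Big)\eps,\\
f_{Pd}(\Y_g)&\ge\frac12\,(1-e^{-1})\,f_{Pd}(\Y^\star)
 -\Big(\frac{B}{c_{\min}}+\frac32\Big)\eps .
\end{align*}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} applies by Lemma~\ref{lem:obj}. Both coefficients of
$\eps$ above exceed the one in \eqref{eq:main}, as $c_{\max}\ge c_{\min}$. For
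$\gamma\ge0$, the convex function $e^{-t}$ lies below its chord on
$[0,\gamma]$, so
$1-e^{-\gamma}=\int_0^\gamma e^{-t}\,dt\le\frac\gamma2(1+e^{-\gamma})$. This
rearranges to $\frac12(1-e^{-\gamma})\le\gamma/(2+\gamma)$.
\end{proof}

\begin{remark}
The intermediate estimate of \cite{ye}, which for $\eps=0$ reads
$f(\cS_m)\ge(1-e^{-\gamma_1})f(\Y^\star)$, is neither used nor reproved here.
That estimate follows the gap to the optimum as it shrinks. However, every set
at which a greedy choice is made has value at most $U$, so the gap never falls
below $f(\Y^\star)-U$. This one bound is strongest when the output is poor,
which is the only case that matters.
\end{remark}

\subsubsection{Illustrations}
Take $\gamma_2\ge1$. For $\gamma_1=0.3$, the value discussed in the
simulations of \cite{ye}, the factor rises from about $0.1296$ to about
$0.1304$. For $\gamma_1=1$, it rises from about $0.3161$ to $1/3$. In all
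cases the coefficient of $\eps B/c_{\min}$ is halved. We do not claim that
\eqref{eq:main} is tight, and for submodular $f$ with $\eps=0$ the analyses in
\cite{wolsey,tang,feldman,baliga} give better constants.

\section{Conclusion}
We derived both greedy guarantees for the PEMS problem from two bounds on the
first greedy set that exceeds the budget. One iteration of at most average
gain per unit cost bounds its value from below, and the output of the
algorithm bounds its value from above. Comparing the two gives the theorems of
\cite{ye} with slightly better constants.

\section{Appendix}
\subsection{Proof of Lemma~\ref{lem:obj}}
Both functions vanish at $\emptyset$. The matrix $P=F_p+H(\cS)\succ\mathbf0$
grows with $\cS$ in the semidefinite order, and inversion reverses that order
on positive definite matrices. Taking traces shows that $f_{Pa}$ is monotone.
For $y\notin\cS$, differentiating $t\mapsto\ln\det(P+tH_y)$ gives
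\[
f_{Pd}(y\mid\cS)=\int_0^1\Tr\big(H_y^{1/2}(P+tH_y)^{-1}H_y^{1/2}\big)\,dt .
\]
The integrand is nonnegative and does not increase as $P$ grows. Hence
$f_{Pd}$ is monotone and submodular.\hfill$\square$

\end{document}
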